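# Ordered Variable Selection Beyond the Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordered variable selection estimates the number $k_0$ of leading nonzero coefficients in a linear model with $n$ observations and $p$ variables. The multiple testing procedure of Rohart (2011) requires $k_0<n$. We determine how far this range can be extended when the size of the coefficients is restricted.

Suppose first that the relevant coefficients are independent, symmetric, at least $b$ in modulus and sub-Gaussian with parameter $B\ge 2b$, where $b$, $B$ and the noise level $\sigma$ are known. For every fixed design, the minimax probability of missing $k_0$ lies between $\frac14e^{-18q}$ and $26(1+q)e^{-q/8}$, where $q$ is an explicit function of the design. For $p\ge n$ and columns of norm at most $\sqrt n$, some design achieves error probability $\alpha\le1/8$ if and only if, up to absolute constants,
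$$b^2\gtrsim B^2\,(1+nB^2/\sigma^2)^{-n/p}\log(1/\alpha).$$
For a standard Gaussian design, deterministic coefficients with moduli in $[b,B]$ and $k_0\ge4n$, the optimal error on $k_0$ at constant confidence has order $\min\{k_0,(\sigma^2+k_0B^2)^2/(nb^2)^2\}$, once this quantity exceeds an absolute constant. All bounds are non-asymptotic.

## 1 Introduction

In many regression problems the variables come in a natural order: lags of a signal, terms of an expansion, or markers ranked by an earlier study. Selecting variables then means deciding where to cut the list. The answer is a single integer, and it may require fewer observations than the coefficients do.

The usual methods do not exploit this possibility. Baraud et al. (2003) test a linear hypothesis by aggregating Fisher tests, and Verzelen and Villers (2010) carry this approach over to Gaussian designs. Rohart (2011) runs such tests along the nested models and obtains non-asymptotic guarantees with unknown variance. These tests project the response onto the orthogonal complement of the current model. Recent work on nested models (Cui and Yang, 2026) also starts by orthogonalizing the design.

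After $n$ independent variables, the orthogonal complement is trivial. Accordingly, Section 2.2 of Rohart (2011) allows any number of candidate variables but fewer than $n$ relevant ones, and asserts that no method can estimate a number larger than $n$. For a fixed design and unrestricted coefficients this is correct, since a column in the span of its predecessors can be absorbed into their coefficients.

For random designs of known law, dense models are not entirely out of reach. A dense signal can be detected with about $\sqrt p$ observations (Ingster et al., 2010). Its explained variance can be estimated at that sample size (Kong and Valiant, 2018), a fact which Foster et al. (2019) use to choose among nested bandit models. Bradic et al. (2022) study inference on one coefficient when the others are dense. To our knowledge, neither the optimal accuracy for $k_0>n$ nor a criterion valid for every fixed design has been obtained.

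We work with the model
$$Y=X\beta+\epsilon,\qquad \epsilon\sim\mathcal N_n(0,\sigma^2I_n),\quad\sigma>0,\tag{1}$$
where $X=(X_1,\dots,X_p)$ has $n$ rows and $\{j:\beta_j\ne0\}=\{1,\dots,k_0\}$. We call $k_0\in\{0,\dots,p\}$ the order. We do not assume that $X\beta$ determines $\beta$. Two numbers $0<b\le B/2$ describe the smallest size and the scale of the relevant coefficients.

We consider two frameworks. In the first, the design is fixed and the signs of the coefficients are random, as in the generic model of Candès and Plan (2009). We find the minimax error exponent of every design up to absolute constants, and then optimize over designs. In the second, the design is Gaussian and the coefficients are deterministic. We find how closely $k_0$ can be located when it is much larger than $n$.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_F$ is the Frobenius norm. We write $X_{[k]}=(X_1,\dots,X_k)$, $V_k$ for the span of these columns, and $\Pi_V$ for the orthogonal projector onto $V$. A random sign is uniform on $\{-1,1\}$, and TV is the total variation distance. The letters $c,C$ denote positive absolute constants.

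Section 2 treats fixed designs and Section 3 treats Gaussian designs. Section 4 concludes. The proofs are collected in Appendix A.

## 2 Ordered variable selection with a fixed design

### 2.1 The case of an arbitrary design

Let $\mathcal P_k$ be the set of laws of $\beta$ under which $\beta_j=0$ for $j>k$, while $\beta_1,\dots,\beta_k$ are independent and symmetric and satisfy
$$|\beta_j|\ge b\ \text{ a.s.},\qquad \mathbb E e^{t\beta_j}\le e^{B^2t^2/2}\quad(t\in\mathbb R).$$
The vector $\beta$ is independent of $\epsilon$. The main example has arbitrary unknown moduli in $[b,B]$ and random signs. For an integer tolerance $\Delta\ge0$, the minimax error probability is
$$\mathcal E_\Delta(X)=\inf_{\hat k}\ \max_{0\le k\le p}\ \sup_{\pi\in\mathcal P_k}\mathbb P_\pi(|\hat k-k|>\Delta),$$
where the estimator may depend on $X,b,B$ and $\sigma$.

Set
$$G_k=\sigma^2I_n+B^2X_{[k]}X_{[k]}^\top,\qquad q_k=b^2X_k^\top G_{k-1}^{-1}X_k,\qquad q=\min_{1\le k\le p}q_k.$$
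The formula for the minimum-norm solution of $(BX_{[k]},\sigma I_n)z=v$ gives
$$v^\top G_k^{-1}v=\min_{u\in\mathbb R^k}\left\{\frac{\|v-X_{[k]}u\|^2}{\sigma^2}+\frac{\|u\|^2}{B^2}\right\}.\tag{2}$$
Thus $q_k$ is the cost of hiding $bX_k$ partly in the noise and partly in the earlier coefficients.

Our first procedure applies the Gram–Schmidt process to an augmented design:
$$\begin{pmatrix}X/\sigma\\ I_p/B\end{pmatrix}=QR,\qquad Z=Q^\top\begin{pmatrix}Y/\sigma\\0\end{pmatrix}\in\mathbb R^p.$$
Here $Q$ has orthonormal columns and $R$ is upper triangular with positive diagonal. This factorization is classical in decision-feedback detection (Hassibi, 2000). It produces $p$ statistics even when $p>n$.

Given $x>0$, put $\ell=\lfloor x\rfloor+1$. We define $\hat k_x$ as the smallest maximizer over $0\le k\le p$ of
$$\sum_{j\le k}\Big(\mathbf 1\{|Z_j|\ge\sqrt x/2\}-\frac1\ell\Big).$$
This is a cumulative sum rule in the manner of Page (1954). It uses $B$ and $\sigma$, but not $b$.

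**Theorem 2.1.** *Consider model (1) with any fixed design, and let $\pi\in\mathcal P_{k_0}$ and $x>0$. Then*
$$\mathbb P_\pi(\hat k_x>k_0)\le11(1+x)e^{-x/8}.$$
*If $q_k\ge x$ for all $1\le k\le k_0$, then*
$$\mathbb P_\pi(\hat k_x\ne k_0)\le26(1+x)e^{-x/8}.$$

The same quantities limit every other procedure. For $k<k'$, set
$$q_{k,k'}=b^2\sum_{k<j\le k'}X_j^\top G_k^{-1}X_j,$$
so that $q_{k-1,k}=q_k$.

**Theorem 2.2.** *For every fixed design and all $0\le k<k'\le p$, there are $\pi\in\mathcal P_k$ and $\pi'\in\mathcal P_{k'}$ such that the two error probabilities of any test between them sum to at least $\frac12\exp(-18q_{k,k'})$.*

Taking $x=q$ in Theorem 2.1, and the hardest pair of consecutive orders in Theorem 2.2, gives our first main result.

**Corollary 2.3.** *For all $n$, $p$ and $X$,*
$$\tfrac14e^{-18q}\le\mathcal E_0(X)\le26(1+q)e^{-q/8}.$$
*Along any sequence of problems, $\mathcal E_0(X)\to0$ if and only if $q\to\infty$.*

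**Comments**

1. By (2), $q_k\ge b^2\|\Pi_{V_{k-1}^\perp}X_k\|^2/\sigma^2$, with equality in the limit $B\to\infty$. When $|\beta_{k_0}|=b$, Rohart's condition $(R_{k_0-1})$ requires this limit, at $k=k_0$, to be at least of order $\log k_0$. Theorem 2.1 has no such logarithm, and $q_k$ can be large even when $X_k\in V_{k-1}$. Rohart's theorem, on the other hand, needs neither random signs nor knowledge of $B$ and $\sigma$.

2. The constant $1/8$ cannot be improved in general. For orthogonal columns of equal norm we have $q=q_1$. Testing order $0$ against order $1$ then gives $\mathcal E_0(X)\ge\mathbb P(\mathcal N(0,1)>\sqrt q/2)$.

3. Symmetry cannot simply be dropped. Take $p=n$ and $X_j=\sqrt{n/2}\,(e_j-e_{j-1})$, where $(e_j)$ is the canonical basis and $e_0=0$. Then $q\ge nb^2/(2\sigma^2)$. If all relevant coefficients equal $b$, then $X\beta=b\sqrt{n/2}\,e_{k_0}$. By Fano's inequality, identifying $k_0$ now requires $nb^2/\sigma^2\gtrsim\log p$.

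4. An experimenter can create the symmetry. If the columns are multiplied by independent random signs before $Y$ is observed, Theorem 2.1 covers every deterministic $\beta$ whose relevant coefficients have moduli in $[b,B]$.

### 2.2 The case of an optimal design

We now ask how many nested models $n$ observations can separate. Let $\mathcal X$ be the set of $n\times p$ matrices with $\|X_j\|^2\le n$ for all $j$, and put $S=nB^2/\sigma^2$.

**Theorem 2.4.** *Let $\Delta\ge0$ be an integer such that $N=\lfloor p/(2\Delta+1)\rfloor\ge n$, and set*
$$\kappa=\frac{b^2}{B^2}(1+S)^{n/N}.$$
*Then*
$$\tfrac14\exp\big(-18(p/n)^{n/N}\kappa\big)\le\inf_{X\in\mathcal X}\mathcal E_\Delta(X)\le27(1+\kappa)e^{-\kappa/8}.$$
*For $\Delta=0$, the left-hand side is at least $\frac14e^{-27\kappa}$.*

The lower bound combines Theorem 2.2 with a determinant argument familiar from stochastic regression (Lai and Wei, 1982). The upper bound uses a design whose $q_k$ are all equal. Such designs come from the geometric mean decomposition, which goes back to Horn (1954) and was used for channel coding by Jiang et al. (2005).

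**Corollary 2.5.** *Let $p\ge n$, $0<\alpha\le1/8$ and $L=\log(1/\alpha)$. There is a design $X\in\mathcal X$ with $\mathcal E_0(X)\le\alpha$ if*
$$p\,\log\frac{40LB^2}{b^2}\le n\log(1+S),$$
*and only if*
$$p\,\log\frac{LB^2}{81b^2}\le n\log(1+S).$$

**Comments**

1. The two bounds on $p$ have the same leading constant. Suppose that $nb^2/\sigma^2\ge40L$, so that $p=n$ is feasible. As $n\to\infty$ and $LB^2/b^2\to\infty$, the largest feasible number of variables is
$$(1+o(1))\;n\,\frac{\log(1+nB^2/\sigma^2)}{\log(LB^2/b^2)}.$$
All these variables may be relevant.

2. For $S\ge1$, the threshold on $b$ has order $\sqrt L\,B^{1-n/p}(\sigma/\sqrt n)^{n/p}$. At $p=n$ this is the parametric rate. At $p=2n$ it is $\sqrt L$ times the geometric mean of $B$ and $\sigma/\sqrt n$.

3. If $p>n$, $\Delta=0$ and $B\to\infty$ with everything else fixed, then $\kappa\to0$. The barrier at $n$ stated by Rohart (2011) is therefore the limiting case of coefficients of unrestricted scale.

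## 3 Ordered variable selection with a Gaussian design

In this section the entries of $X$ are independent standard Gaussian variables, independent of $\epsilon$. Apart from the intercept and the normalization, this is the design simulated by Rohart (2011). The vector $\beta$ is deterministic, and probabilities refer to both $X$ and $\epsilon$. Put
$$\mathcal B_k=\{\beta:\ b\le|\beta_j|\le B\text{ for }j\le k,\ \beta_j=0\text{ for }j>k\},\qquad \eta_k=\frac{\sigma^2+kB^2}{nb^2}.$$

Our second procedure uses the marginal statistics $U_j=\langle X_j,Y\rangle/\|Y\|$. For $j>k_0$ they are independent standard Gaussian variables, whatever the size of the model. This is the principle behind the conditional randomization test of Candès et al. (2018).

Fix $\alpha\in(0,1)$, $L=\log(1/\alpha)$ and an integer $\Delta\ge8L$. We define $\tilde k_\Delta$ as the smallest maximizer over $0\le k\le p$ of
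$$\sum_{j\le k}(U_j^2-1-\nu),\qquad\nu=\sqrt{8L/\Delta}.$$
Its only inputs are the level and the desired tolerance.

**Theorem 3.1.** *Consider model (1) with a standard Gaussian design. For every $\sigma>0$ and every $\beta$ of order $k_0$,*
$$\mathbb P_\beta(\tilde k_\Delta\ge k_0+\Delta)\le\alpha.$$
*If moreover $k_0\ge n$, $\beta\in\mathcal B_{k_0}$ and $\Delta\ge2^{11}L\eta_{k_0}^2$, then*
$$\mathbb P_\beta(|\tilde k_\Delta-k_0|\ge\Delta)\le5\alpha.$$

The statistic $U_j$ treats all the other relevant variables as noise, which looks wasteful when $\sigma$ is small. Nevertheless, the rate is optimal. A Gaussian prior cannot be used to prove this, because the coefficients must stay away from zero. We use the following comparison instead.

**Lemma 3.2.** *Let $\omega$ have independent coordinates, each either standard Gaussian or with density proportional to $(1-t^2)_+^{10}$. Let $W_0,W_1$ be matrices with as many rows as $\omega$. Let $\xi^0,\xi^1$ be vectors of independent random signs, independent of $\omega$. Then*
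$$\mathrm{TV}(\omega+W_0\xi^0,\ \omega+W_1\xi^1)\le C\|W_0W_0^\top-W_1W_1^\top\|_F+C\sum_w\|w\|^4,$$
*where $w$ runs over the columns of both matrices.*

**Theorem 3.3.** *There is an absolute constant $c>0$ such that the following holds for a standard Gaussian design and every $\sigma>0$. Let $k\ge4n$, and let $\Delta$ be an integer with*
$$1\le\Delta\le c\min(k,\eta_k^2),\qquad k+\Delta\le p.$$
*For every estimator $\hat k$, even one that knows $b$, $B$ and $\sigma$, there are $k_0\in\{k,k+\Delta\}$ and $\beta\in\mathcal B_{k_0}$ such that*
$$\mathbb P_\beta(|\hat k-k_0|\ge\Delta/2)\ge0.45.$$

**Comments**

1. The trivial estimator $0$ has error $k_0$. Hence, for orders at least $4n$ and at constant confidence, Theorems 3.1 and 3.3 identify the optimal error as $\min(k_0,\eta_{k_0}^2)$ up to constants, once this minimum exceeds $1/c$.

2. If $B/b$ is bounded and $\sigma^2\le k_0B^2$, the rate is $\min\{k_0,(k_0/n)^2\}$. An order equal to a fixed multiple of $n$ can then be located within a bounded number of positions. The relative error can tend to zero precisely when $k_0=o(n^2)$.

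3. The lower bound does not vanish as $\sigma\to0$. In that limit, the designs of Theorem 2.4 recover the order exactly for any fixed $p$, with probability tending to one. So the obstruction lies in the Gaussian design.

4. Detection lower bounds for Gaussian designs commonly equalize the variance of $Y$ by changing $\sigma$ (Ingster et al., 2010; Verzelen and Villers, 2010). Here $\sigma$ is fixed and may be arbitrarily small. We equalize the variance by perturbing the first $k$ coefficients.

## 4 Conclusion

The restriction $k_0<n$ in ordered variable selection can be removed when the coefficients have a bounded scale. With independent symmetric coefficients and known parameters, one regularized Gram–Schmidt computation gives the minimax error exponent of any design up to constants. It also yields the largest number of nested models that any design can separate. Gaussian designs are less efficient: far beyond the sample size, their optimal error grows quadratically in $k_0/n$ until it reaches the order of $k_0$.

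We have not treated adaptation to unknown $B$ and $\sigma$ for fixed designs, nor Gaussian designs with unknown covariance.

## A Proofs

**Proof of Theorem 2.1.** By construction,
$$Z=R\beta+\zeta,\qquad\zeta=Q^\top\begin{pmatrix}\epsilon/\sigma\\-\beta/B\end{pmatrix}.$$
The entry $R_{jj}$ is the distance from the $j$th augmented column to the span of its predecessors. By (2),
$$R_{jj}^2=B^{-2}+q_j/b^2.\tag{3}$$
The coordinates of $(\epsilon/\sigma,-\beta/B)$ are independent and sub-Gaussian with parameter $1$, and $Q$ is an isometry. Hence $\mathbb Ee^{\langle t,\zeta\rangle}\le e^{\|t\|^2/2}$ for all $t\in\mathbb R^p$. We will not need $\zeta$ to be independent of $\beta$.

Call an index $j$ *noisy* if $|\zeta_j|\ge\sqrt x/2$, and *flagged* if $|Z_j|\ge\sqrt x/2$. Put $\delta=2e^{-x/8}$. If $r$ given indices are all noisy, then one of the $2^r$ signed sums of the corresponding $\zeta_j$ is at least $r\sqrt x/2$. This has probability at most $\delta^r$. Therefore, for every fixed set $I$ of at most $r\ell$ indices,
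$$\mathbb P(I\text{ contains at least }r\text{ noisy indices})\le\binom{r\ell}{r}\delta^r\le(e\ell\delta)^r.\tag{4}$$
Both assertions are trivial unless $11(1+x)e^{-x/8}<1$. We may thus assume that $e\ell\delta\le1/2$ and $x\ge8$.

*Overestimation.* For $j>k_0$ we have $(R\beta)_j=0$, so $j$ is flagged exactly when it is noisy. Suppose that $\hat k_x=k_0+D$ with $D\ge1$. Then more than $D/\ell$ indices of $(k_0,k_0+D]$ are flagged. With $r=\lceil D/\ell\rceil$, at least $r$ indices of $(k_0,\min(p,k_0+r\ell)]$ are noisy. By (4),
$$\mathbb P(\hat k_x>k_0)\le\sum_{r\ge1}(e\ell\delta)^r\le4e(1+x)e^{-x/8}.$$

*Underestimation.* Assume that $q_j\ge x$ for $j\le k_0$. Call $j\le k_0$ *strong* if $|(R\beta)_j|\ge\sqrt x$. A strong index that is not noisy is flagged. We have
$$(R\beta)_j=R_{jj}\beta_j+\sum_{i>j}R_{ji}\beta_i,$$
and $R_{jj}|\beta_j|\ge\sqrt x$ by (3). In particular, $k_0$ is always strong.

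Given $(\beta_i)_{i>j}$ and $|\beta_j|$, at least one of the two signs of $\beta_j$ makes $j$ strong. Reveal the coefficients in decreasing order of index. For $r\ell\le k_0$, the number of strong indices in $I_r=(k_0-r\ell,k_0]$ then dominates a binomial variable with parameters $r\ell$ and $1/2$. Since $2r\le r\ell/4$, Hoeffding's inequality gives
$$\mathbb P(I_r\text{ contains fewer than }2r\text{ strong indices})\le e^{-r\ell/8}\le e^{-rx/8}.\tag{5}$$

Suppose that $\hat k_x=k_0-D$ with $D\ge1$. Then at most $D/\ell$ indices of $(k_0-D,k_0]$ are flagged. If $D<\ell$, none is flagged, so $k_0$ is noisy. If $D\ge\ell$, put $r=\lfloor D/\ell\rfloor$. At most $r$ indices of $I_r$ are flagged, so $I_r$ contains fewer than $2r$ strong indices or at least $r$ noisy ones. By (4) and (5),
$$\mathbb P(\hat k_x<k_0)\le\delta+\sum_{r\ge1}\big(e^{-rx/8}+(e\ell\delta)^r\big)\le\big(4+4e(1+x)\big)e^{-x/8}.$$
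The theorem follows because $4e<11$ and $4+8e<26$. ∎

**Proof of Theorem 2.2.** Let $\rho$ have density $f(t)=\sqrt{2/\pi}\,t^2e^{-t^2/2}$ on $t>0$, and let $\xi$ be an independent random sign. Then
$$\mathbb Ee^{t\xi\rho}=(1+t^2)e^{t^2/2}\le e^{3t^2/2}.$$
Put $s=B/\sqrt{12}$. Sub-Gaussian parameters are subadditive by Hölder's inequality, so $\xi(b+s\rho)$ is sub-Gaussian with parameter $b+B/2\le B$.

Take independent copies $(\xi_j,\rho_j)$. Under both $\pi$ and $\pi'$, set $\beta_j=\xi_j(b+s\rho_j)$ for $j\le k$. Under $\pi'$, also set $\beta_j=b\xi_j$ for $k<j\le k'$. All other coefficients vanish. Then $\pi\in\mathcal P_k$ and $\pi'\in\mathcal P_{k'}$.

Direct integration gives $\mathbb E\rho=2\,\mathbb E\rho^{-1}$ and $\mathbb E\rho^{-2}=1$. For $h\ge0$, the Hellinger affinity between $f$ and its translate by $\pm h$ is
$$\int\sqrt{f(t)f(t+h)}\,dt=\mathbb E\big[(1+h/\rho)e^{-h\rho/2-h^2/4}\big].$$
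By Jensen's inequality and the bound $\log(1+y)\ge y-y^2/2$ for $y\ge0$, it is at least
$$\exp\Big(h\,\mathbb E\rho^{-1}-\frac{h^2}2\mathbb E\rho^{-2}-\frac h2\mathbb E\rho-\frac{h^2}4\Big)=e^{-3h^2/4}.$$

Now condition on $\xi_1,\dots,\xi_{k'}$ and put $v=b\sum_{k<j\le k'}\xi_jX_j$. Let $u$ attain the minimum in (2). Passing from $\pi$ to $\pi'$ adds $v$ to $Y$. The same effect is obtained by translating each $\rho_j$ by $\xi_ju_j/s$ and translating $\epsilon$ by $v-X_{[k]}u$.

Affinity is multiplicative over products and does not decrease under measurable maps. So the two conditional laws of $Y$ have affinity at least
$$\exp\Big(-\frac{9\|u\|^2}{B^2}-\frac{\|v-X_{[k]}u\|^2}{8\sigma^2}\Big)\ge\exp(-9v^\top G_k^{-1}v).$$
By Le Cam's inequality, the two conditional error probabilities of any test sum to at least half the squared affinity. Finally, $\mathbb E\,v^\top G_k^{-1}v=q_{k,k'}$. Averaging over the signs and applying Jensen's inequality completes the proof. ∎

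**Proof of Theorem 2.4.** Put $D=2\Delta+1$. Every positive semidefinite matrix $M$ satisfies $\det(I+M)\ge1+\operatorname{tr}M$, with equality when its rank is at most one. Hence
$$\frac{\det G_{k'}}{\det G_k}\ge1+\frac{B^2}{b^2}q_{k,k'},\qquad\text{with equality if }k'=k+1.\tag{6}$$

*Lower bound.* Let $X\in\mathcal X$. The trace of $G_p/\sigma^2$ is at most $n+pS$. By (6) and the arithmetic-geometric mean inequality,
$$\prod_{i=1}^N\Big(1+\frac{B^2}{b^2}q_{(i-1)D,iD}\Big)\le\det(G_p/\sigma^2)\le(1+pS/n)^n\le(p/n)^n(1+S)^n.$$
Thus $q_{(i-1)D,iD}\le(p/n)^{n/N}\kappa$ for some $i$. No estimate is within $\Delta$ of both $(i-1)D$ and $iD$, so Theorem 2.2 gives the lower bound. When $\Delta=0$, we have $(p/n)^{n/p}\le e^{1/e}<3/2$.

*Upper bound.* We first recall the geometric mean decomposition. If $M$ is an $N\times N$ positive definite matrix with determinant $\lambda^N$, there is an orthogonal matrix $O$ such that the leading principal minors of $O^\top MO$ are $\lambda,\lambda^2,\dots,\lambda^N$.

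To see this, note that $\lambda$ lies between the extreme eigenvalues of $M$. We can therefore choose the first basis vector so that $M_{11}=\lambda$. The Schur complement of this entry has determinant $\lambda^{N-1}$, and rotating the remaining basis vectors conjugates it. Each larger leading minor of $M$ is $\lambda$ times the corresponding minor of the Schur complement. The claim follows by induction.

Let $J=(I_n,0)$ have size $n\times N$. Apply the claim to $M=I_N+SJ^\top J$, for which $\lambda=(1+S)^{n/N}$, and set $X^*=\sqrt n\,JO$. The columns of $X^*$ have norm at most $\sqrt n$, and
$$I_N+(B/\sigma)^2X^{*\top}X^*=O^\top MO.$$
By Sylvester's determinant identity, this design satisfies $\det(G_k/\sigma^2)=\lambda^k$. By (6), all its $q_k$ equal $\kappa-b^2/B^2\in[\kappa-1/4,\kappa]$. Corollary 2.3 gives
$$\mathcal E_0(X^*)\le26e^{1/32}(1+\kappa)e^{-\kappa/8}\le27(1+\kappa)e^{-\kappa/8}.$$

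Place the columns of $X^*$ at positions $D,2D,\dots,ND$, and set any remaining columns to zero. The reduced model has order $\lfloor k_0/D\rfloor$. If this order is correctly estimated by $\hat\imath$, then $\min(p,D\hat\imath+\Delta)$ is within $\Delta$ of $k_0$. ∎

**Proof of Corollary 2.5.** Take $\Delta=0$ in Theorem 2.4, and note that $L\ge\log8$. The first condition says that $\kappa\ge40L$. It implies
$$27(1+\kappa)e^{-\kappa/8}\le27(1+40L)e^{-5L}\le e^{-L}.$$
Conversely, $\frac14e^{-27\kappa}\le\alpha$ implies $27\kappa\ge L-\log4\ge L/3$. This gives $\kappa\ge L/81$, which is the second condition. ∎

**Proof of Theorem 3.1.** Let $g_1,g_2,\dots$ be independent standard Gaussian variables. We have $\log\mathbb Ee^{t(g_1^2-1)}\le2t^2$ for $|t|\le1/4$, and $\nu\le1$. The maximal inequality for nonnegative supermartingales, with $t=\pm\nu/4$, gives for each sign
$$\mathbb P\Big(\exists D\ge\Delta:\ \pm\sum_{j\le D}(g_j^2-1)\ge\nu D\Big)\le e^{-\Delta\nu^2/8}=\alpha.\tag{7}$$
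The columns $X_j$ with $j>k_0$ are independent of $Y$. Applying (7) to the corresponding $U_j$ proves the first assertion.

For the second, write $\eta=\eta_{k_0}$, so that $\eta\ge k_0/n\ge1$. It suffices to show that $\mathbb P(\tilde k_\Delta\le k_0-\Delta)\le4\alpha$. We may assume $\Delta\le k_0$. Then $k_0\ge2^{11}Lk_0/n$, so $n\ge2^{11}L$.

Put $\tau^2=\sigma^2+\|\beta\|^2$ and $\theta=\beta/\tau$. Conditioning each row of $X$ on its response gives
$$U\mid Y\sim\mathcal N_p\big(\theta\|Y\|/\tau,\ I_p-\theta\theta^\top\big).$$
Let $g_0$ be an independent standard Gaussian variable, and put $a=\|Y\|/\tau-g_0$. Then $g=U-a\theta$ is a standard Gaussian vector, though not independent of $a$.

For $\Delta\le D\le k_0$, let $\sum_D$ denote summation over $k_0-D<j\le k_0$. Put $T_D=\sum_D\theta_j^2$, so that $T_D\ge D/(n\eta)$. We use three events.

1. With probability at least $1-2\alpha$, we have $a\ge\sqrt n/2$. This follows from $\|Y\|^2/\tau^2\sim\chi_n^2$, the bound $\mathbb P(\chi_n^2\le n-2\sqrt{nL})\le\alpha$ of Laurent and Massart (2000), and $\mathbb P(g_0\ge\sqrt{2L})\le\alpha$.

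2. With probability at least $1-\alpha$, we have $\sum_D\theta_jg_j\ge-\sqrt n\,T_D/8$ for all these $D$. Indeed, apply the maximal inequality to $\exp(-t\sum_D\theta_jg_j-t^2T_D/2)$ with $t=\sqrt n/8$. The failure probability is at most $e^{-\Delta/(128\eta)}\le\alpha$.

3. With probability at least $1-\alpha$, we have $\sum_D(g_j^2-1)>-\nu D$ for all these $D$, by (7).

On their intersection,
$$\sum\nolimits_D(U_j^2-1)>a\Big(a-\frac{\sqrt n}4\Big)T_D-\nu D\ge\Big(\frac1{8\eta}-\nu\Big)D\ge\nu D,$$
because $\nu\le1/(16\eta)$. The criterion is therefore strictly larger at $k_0$ than at any $k\le k_0-\Delta$. ∎

**Proof of Lemma 3.2.** Let $F=\prod_if_i$ be the density of $\omega$. Put $h_{i,r}=f_i^{(r)}/f_i$ on $\{f_i>0\}$. For $1\le r\le4$, the derivative $f_i^{(r)}$ vanishes outside this set. The variable $h_{i,r}(\omega_i)$ is centered and has second moment at most $C$. For the compactly supported density, this follows from $h_{i,r}^2f_i\le C(1-t^2)^{10-2r}$.

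Let $\mathcal D=\sum_{|a|=r}c_a\partial^a$ with $r\in\{2,4\}$. Then
$$\|\mathcal DF\|_1=\mathbb E\Big|\sum_ac_a\prod_ih_{i,a_i}(\omega_i)\Big|\le C\Big(\sum_ac_a^2\Big)^{1/2}.$$
Indeed, products whose multi-indices have different supports are orthogonal, and at most three multi-indices share a support. In particular, for any symmetric matrix $M$ and any vector $w$,
$$\Big\|\sum_{i,j}M_{ij}\partial_i\partial_jF\Big\|_1\le C\|M\|_F,\qquad\|\partial_w^4F\|_1\le C\|w\|^4.\tag{8}$$

Following Lindeberg's method, replace the random signs one at a time by independent standard Gaussian variables. The remainder in the third-order Taylor expansion of $F(\cdot-tw)$ has $L^1$ norm at most $t^4\|\partial_w^4F\|_1/24$. A sign and a standard Gaussian variable have the same first three moments, and convolution with a probability law contracts $L^1$. By (8), the replacements cost at most $C\sum_w\|w\|^4$ in total variation.

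It remains to compare two Gaussian convolutions of $F$. Put $M=W_1W_1^\top-W_0W_0^\top$. For $0\le t\le1$, let $\gamma_t$ be the centered Gaussian law with covariance $W_0W_0^\top+tM$. Taking Fourier transforms shows that
$$F*\gamma_1-F*\gamma_0=\frac12\int_0^1\Big(\sum_{i,j}M_{ij}\partial_i\partial_jF\Big)*\gamma_t\,dt.$$
By (8), this function has $L^1$ norm at most $C\|M\|_F$. ∎

**Proof of Theorem 3.3.** Put
$$m=\frac{B+b}2,\qquad s=\frac{B-b}4,\qquad d=b\sqrt{\Delta/k}.$$
We have $s\ge B/8\ge b/4$. Choosing $c\le1/16$ therefore ensures that $d\le s$.

Let $\omega_1,\dots,\omega_k$ be independent with density proportional to $(1-t^2)_+^{10}$, and let the $\xi_j$ be independent random signs. Define two priors, both independent of $X$ and $\epsilon$:
$$\pi_0:\quad\beta_j=m+s\omega_j+d\xi_j\quad(j\le k),$$
$$\pi_1:\quad\beta_j=m+s\omega_j\quad(j\le k),\qquad\beta_j=b\xi_j\quad(k<j\le k+\Delta).$$
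The remaining coefficients vanish. Since $[m-2s,m+2s]=[b,B]$, these priors are supported on $\mathcal B_k$ and $\mathcal B_{k+\Delta}$ respectively.

Let $X'=(X_{k+1},\dots,X_{k+\Delta})$ and $\omega=(\omega_1,\dots,\omega_k,\epsilon/\sigma)$. Set
$$H=(sX_{[k]},\sigma I_n),\qquad H^+=H^\top(HH^\top)^{-1},\qquad W_0=dH^+X_{[k]},\qquad W_1=bH^+X'.$$
Since $HH^+=I_n$, under $\pi_i$ we have
$$Y=mX_{[k]}\mathbf 1+H(\omega+W_i\xi^i),$$
where $\xi^i$ collects the signs used by $\pi_i$. Conditionally on $X$, Lemma 3.2 therefore bounds the total variation between the two laws of $Y$ by
$$Cb^2\|H^+\|^2\Gamma_1+Cb^4\|H^+\|^4\Gamma_2,\tag{9}$$
where
$$\Gamma_1=\Big\|\frac\Delta kX_{[k]}X_{[k]}^\top-X'X'^\top\Big\|_F,\qquad\Gamma_2=\frac{\Delta^2}{k^2}\sum_{j\le k}\|X_j\|^4+\sum_{k<j\le k+\Delta}\|X_j\|^4.$$

The matrix inside $\Gamma_1$ has mean zero, which is the reason for the choice of $d$. Also, $\mathbb E\|X_jX_j^\top-I_n\|_F^2=n(n+1)$ and $\mathbb E\|X_j\|^4=n(n+2)$. By independence of the columns,
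$$\mathbb E\Gamma_1^2=n(n+1)\Big(\frac{\Delta^2}k+\Delta\Big)\le4n^2\Delta,\qquad\mathbb E\Gamma_2=n(n+2)\Big(\frac{\Delta^2}k+\Delta\Big)\le6n^2\Delta.$$

For $t\ge0$, the smallest singular value of $X_{[k]}$ is at least $\sqrt k-\sqrt n-t$, except with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Take $t=\sqrt k/4$ and recall that $k\ge4n$. With probability at least $1-e^{-k/32}$,
$$b^2\|H^+\|^2\le\frac{b^2}{\sigma^2+s^2k/16}\le\frac{2^{10}}{n\eta_k}.$$

The law of $X$ is the same under both priors. Averaging (9) on this event shows that the two joint laws of $(X,Y)$ are at total variation distance at most
$$e^{-k/32}+C\frac{\sqrt\Delta}{\eta_k}+C\frac{\Delta}{\eta_k^2}.$$
The assumptions give $k\ge1/c$ and $\Delta\le c\eta_k^2$. For a small enough absolute constant $c$, the distance is thus at most $0.1$.

Consider the test that chooses $\pi_0$ when $\hat k<k+\Delta/2$. Its two error probabilities sum to at least $0.9$, so one of them is at least $0.45$. An error of this test implies $|\hat k-k_0|\ge\Delta/2$. The conclusion therefore holds for some $\beta$ in the support of the corresponding prior. ∎
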